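\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}

\newcommand{\fomc}{\textsc{fomc}}
\newcommand{\wfomc}{\textsc{wfomc}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\bk}{{\bm k}}
\newcommand{\bh}{{\bm h}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Model Counting in FO$^2$ with Cardinality Constraints:
A Proof by Double Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{WFOMC by double counting}
\institute{}
\maketitle

\begin{abstract}
Weighted First-Order Model Counting (WFOMC) asks for the total weight of the
models of a sentence on $n$ elements. For the two-variable fragment FO$^2$
with cardinality constraints, Malhotra and Serafini gave a closed form that
can be evaluated in time polynomial in $n$. We prove their formula by grouping
the terms of one signed sum in two ways. The proof uses only the definition of
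multinomial coefficients and the expansion of $(1-1)^m$. It needs neither the
counting theorem for universal sentences nor a separate step that recovers
cardinalities. Finally, we show that the same double count covers counting
quantifiers and weights.
\end{abstract}

\section{Introduction}

Many models of statistical relational learning describe a probability
distribution by attaching weights to the interpretations of a first-order
language \cite{GT07}. Inference in these models amounts to computing
\[
\wfomc(\Theta,w,n)=\sum_{\omega\models\Theta}w(\omega),
\]
where $\Theta$ is a sentence, $w$ is a weight function and $\omega$ ranges
over the interpretations on a domain of $n$ elements. When $w=1$ we write
$\fomc(\Theta,n)$ and speak of First-Order Model Counting (FOMC). The sum can
have exponentially many terms. If it can still be computed in time polynomial
in $n$, the problem is said to be \emph{domain-liftable}.

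Malhotra and Serafini \cite{MS20} obtained a closed form for FOMC in FO$^2$
with equality and with arbitrary cardinality constraints on unary and binary
predicates. Domain-liftability is immediate from their formula. In this paper
we give a simpler proof of it.

The usual derivation first counts the models of a universal sentence. To do
so it sums over all the ways of relating two elements, and this erases the
cardinalities of the binary predicates. A second step undoes the summation to
get them back. We omit both steps. We classify \emph{all} interpretations by a
short list of statistics, their \emph{profile}, and the sentence only selects
the profiles that are kept. This has the following advantages:
\begin{enumerate}
\item \emph{No logical formula enters the counting.} The only enumeration is
that of the interpretations with a given profile. The closed form for
universal sentences becomes a corollary.
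\item \emph{Cardinality constraints need no technique of their own.} The proof
of the formula involves no multinomial expansion, interpolation or symbolic
weights.
\item \emph{All existential quantifiers are treated at once.} There is no
induction, inversion formula or chain of reductions.
\end{enumerate}

After reviewing related work, we count interpretations by profile in
Section~\ref{sec:profile} and prove the formula in Section~\ref{sec:main}.
Lemma~\ref{lem:profile} and Theorem~\ref{thm:main} make up the entire proof.
Section~\ref{sec:counting}, on which the results of \cite{MS20} do not depend,
carries the argument over to counting quantifiers. Section~\ref{sec:weights}
adds weights.

\section{Related work}

Van den Broeck \cite{VdB11} proved that universal FO$^2$ sentences are
domain-liftable. Van den Broeck, Meert and Darwiche \cite{VMD14} removed
existential quantifiers by means of fresh predicates with weight $-1$. Beame
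et al.\ \cite{BVGS15} gave a closed form for the universal case, and Kuusisto
and Lutz \cite{KL18} counted models in terms of 1-types and tables.
Ku\v{z}elka \cite{Kuz21} added cardinality constraints by Lagrange
interpolation, and reduced counting quantifiers to such constraints.

The proof in \cite{MS20} derives the universal closed form from a permutation
invariance property and two decomposition lemmas. It expands the result by the
multinomial theorem, and treats existential quantifiers by an inversion
formula proved by induction. The case of several existential quantifiers is
outlined, and the combination with cardinality constraints is stated as a
remark. The conference version \cite{MS22} also starts from the universal
closed form, relies on inclusion--exclusion, and adds counting quantifiers.

The shortest route to domain-liftability that we know in the later literature
has three steps: the reduction of \cite{VMD14}, the weighted universal closed
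form, and the extraction of cardinalities. A compact account is
\cite[Sect.~2.3]{MS23}, which solves a linear system in the third step. One
can use symbolic weights instead \cite{WPZ26}. Recent reviews follow the same
route \cite{TKZ26,SKK26}, and Sun et al.\ \cite{SKK26} also give a dynamic
program that handles counting quantifiers directly. Our proof keeps the
cancellation behind the first step and replaces the other two by a direct
count.

We claim no novelty for these two ingredients. The cancellation is that of
\cite{VMD14}; see also \cite[Lemma~3.3]{BVGS15}. The vectors $(\bk,\bh)$ come
from \cite{MS20}, where they arise as indices of the multinomial expansion and
their combinatorial meaning is explained afterwards. They also serve as
statistics for Markov logic networks in \cite{MS22b}. Our point is that, if
one starts from this meaning, the intermediate results are no longer needed.
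The auxiliary variable $\eps$ of Section~\ref{sec:counting} is used as in the
theory of border rank \cite{Bin80}.

\section{FOMC for a Given Profile}\label{sec:profile}

Our languages have equality and finitely many unary and binary predicates, and
no constant or function symbols.\footnote{One may also interpret only the
ground instances of the atoms that occur in the sentence, as in parts of
\cite{MS20}, and then allow any positive arity. The proofs do not change,
since each such ground atom involves one element or two.}
The domain is $C=\{1,\dots,n\}$. Truth values are $0$ and $1$, and $0^0=1$.

A \emph{1-type} is a truth assignment to the atoms of the forms $A(x)$ and
$R(x,x)$. A \emph{table} is a truth assignment to the atoms of the forms
$R(x,y)$ and $R(y,x)$. In an interpretation, every element has a 1-type and
every ordered pair of distinct elements has a table. We number the 1-types and
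write $\tau_i$ for evaluation under the $i$-th one. The \emph{lifted
interpretation} $\tau_{ijv}$ evaluates quantifier-free formulas by taking $x$
and $y$ to be distinct elements with 1-types $i$ and $j$ and table $v$.

\begin{definition}[Profile]
Given an interpretation, sort $C$ by 1-type, breaking ties by the order of
$C$. An \emph{edge} is a pair $(c,d)$ with $c$ before $d$ in this list. Let
$k_i$ be the number of elements of 1-type $i$. For $i\le j$, let $h^{ij}_v$ be
the number of edges from 1-type $i$ to 1-type $j$ that have table $v$. The
\emph{profile} of the interpretation is $(\bk,\bh)$, where $\bk=(k_i)_i$ and
$\bh$ collects the vectors $\bh^{ij}=(h^{ij}_v)_v$.
\end{definition}

Every profile satisfies
\begin{equation}\label{eq:range}
\sum_i k_i=n,\qquad
\sum_v h^{ij}_v=\bk(i,j):=
\begin{cases}
\binom{k_i}{2}&\text{if } i=j,\\
k_ik_j&\text{if } i<j.
\end{cases}
\end{equation}
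From here on, $(\bk,\bh)$ ranges over the non-negative integer solutions of
\eqref{eq:range}. For quantifier-free $\alpha(x)$ and $\beta(x,y)$, let
$|\alpha|$ be the number of elements satisfying $\alpha$ and $|\beta|$ the
number of pairs in $C^2$ satisfying $\beta$. The cardinality of a predicate is
a special case.

\begin{lemma}\label{lem:profile}
The number of interpretations with profile $(\bk,\bh)$ is
\[
N(\bk,\bh)=\binom{n}{\bk}\prod_{i\le j}\binom{\bk(i,j)}{\bh^{ij}}.
\]
In each of them $|\alpha|=\sum_i k_i\,\tau_i(\alpha)$ and
\[
|\beta|=\sum_i k_i\,\tau_i(\beta(x,x))
+\sum_{i\le j}\sum_v h^{ij}_v
\bigl(\tau_{ijv}(\beta(x,y))+\tau_{ijv}(\beta(y,x))\bigr).
\]
If $n\ge2$, the truth value of $\forall x\forall y.\beta$ in each of them is
$\prod_{i\le j}\prod_v n_{ijv}^{h^{ij}_v}$, where
\begin{equation}\label{eq:nijv}
n_{ijv}=\tau_{ijv}\bigl(\beta(x,x)\land\beta(x,y)\land
\beta(y,x)\land\beta(y,y)\bigr).
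\end{equation}
\end{lemma}

\begin{proof}
An interpretation is a free choice of a 1-type for every element, followed by
a free choice of a table for every edge. There are $\binom{n}{\bk}$ ways to
choose the 1-types. Each leaves $\bk(i,j)$ edges from $i$ to $j$, whose tables
can be chosen in $\binom{\bk(i,j)}{\bh^{ij}}$ ways.

The formula for $|\alpha|$ counts elements by 1-type. The formula for
$|\beta|$ counts the pairs $(c,c)$, the edges and the reversed edges. The last
product has one factor per edge, which tests the four instances of $\beta$ on
its endpoints. When $n\ge2$, every instance of $\beta$ is tested by some edge.
\qed
\end{proof}

\begin{example}\label{ex:running}
Let $n=3$ and let the only predicate be $R=\{(1,1),(1,2),(2,3)\}$. Number the
1-types by the value of $R(x,x)$, and write a table as the values of $R(x,y)$
and $R(y,x)$. The sorted list is $2,3,1$. The edges $(2,3)$, $(2,1)$, $(3,1)$
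have tables $10$, $01$, $00$. So $\bk=(2,1)$ and
$h^{00}_{10}=h^{01}_{01}=h^{01}_{00}=1$. There are $3\cdot1\cdot2=6$
interpretations with this profile, and $|R|=3$ in all of them.
\end{example}

\section{FOMC for Existential Quantifiers and Cardinality Constraints}
\label{sec:main}

Consider a sentence of a language $\LL$ in Scott's normal form,
\begin{equation}\label{eq:snf}
\Theta\;=\;\forall x\forall y.\Phi(x,y)\land
\bigwedge_{l=1}^q\forall x\exists y.\Psi_l(x,y),
\end{equation}
where $q\ge0$ and $\Phi,\Psi_1,\dots,\Psi_q$ are quantifier-free. A
\emph{cardinality constraint} $\rho$ is any condition on the cardinalities of
the predicates of $\LL$; it may depend on $n$. As in \cite{MS20}, extend $\LL$
to $\LL'$ by fresh unary predicates $P_1,\dots,P_q$ and put
\[
\Phi'(x,y)=\Phi(x,y)\land
\bigwedge_{l=1}^q\bigl(P_l(x)\rightarrow\neg\Psi_l(x,y)\bigr).
\]
Profiles are now taken in $\LL'$, and $n_{ijv}$ is given by \eqref{eq:nijv}
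with $\beta=\Phi'$. By Lemma~\ref{lem:profile} a profile determines all
cardinalities. We write $\bk(P_l)$ for the value it gives to $|P_l|$, and
$\bk,\bh\models\rho$ when its cardinalities satisfy $\rho$.

The next theorem is the most general formula of \cite{MS20}, the one that
closes Section~5 of that paper.

\begin{theorem}\label{thm:main}
For every sentence $\Theta$ as in \eqref{eq:snf}, every cardinality constraint
$\rho$ and every $n\ge2$,
\begin{equation}\label{eq:main}
\fomc(\Theta\land\rho,n)=
\sum_{\bk,\bh\models\rho}\binom{n}{\bk}(-1)^{\sum_l\bk(P_l)}
\prod_{i\le j}\binom{\bk(i,j)}{\bh^{ij}}\prod_v n_{ijv}^{h^{ij}_v}.
\end{equation}
\end{theorem}

\begin{proof}
With $\omega'$ ranging over $\LL'$-interpretations, let
\[
S=\sum_{\omega'\models(\forall x\forall y.\Phi')\land\rho}
(-1)^{|P_1|+\dots+|P_q|}.
\]
Group the terms by profile. By Lemma~\ref{lem:profile}, $S$ is the right-hand
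side of \eqref{eq:main}.

Now group them by the restriction $\omega$ of $\omega'$ to $\LL$, which must
satisfy $(\forall x\forall y.\Phi)\land\rho$. Fix such an $\omega$, and let
\[
B=\{(l,c):\omega\models\forall y.\neg\Psi_l(c,y)\}
\]
record its missing witnesses. An expansion of $\omega$ to $\LL'$ is a choice
of the set $T=\{(l,c):P_l(c)\text{ holds}\}$, and it satisfies
$\forall x\forall y.\Phi'$ exactly when $T\subseteq B$. So $\omega$
contributes
\[
\sum_{T\subseteq B}(-1)^{|T|}=(1-1)^{|B|}.
\]
This is $1$ if $B=\emptyset$, that is, if $\omega\models\Theta$, and it is $0$
otherwise. Hence $S=\fomc(\Theta\land\rho,n)$. \qed
\end{proof}

\begin{example}[Example~\ref{ex:running} cont'd]
Take $\Theta=\forall x\exists y.R(x,y)$. In Example~\ref{ex:running} only the
element $3$ lacks a witness. Two expansions occur in $S$, with $P_1=\emptyset$
and $P_1=\{3\}$, and they cancel. If we add $(3,1)$ to $R$ we obtain a model
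of $\Theta$, and only $P_1=\emptyset$ remains.
\end{example}

The hypothesis $n\ge2$ is tacit in \cite{MS20}, and it is necessary. For
$n=1$, $q=0$, trivial $\rho$ and unsatisfiable $\Phi$, the right-hand side of
\eqref{eq:main} is the number of 1-types. The formula and its proof hold for
$n=1$ too if we require $k_i=0$ whenever $\tau_i(\Phi'(x,x))=0$, because this
tests the only instance of $\Phi'$.

\begin{corollary}\label{cor:unary}
Let $n_{ij}=\sum_v n_{ijv}$. If $n\ge2$ and $\rho$ involves only unary
predicates, then
\[
\fomc(\Theta\land\rho,n)=\sum_{\bk\models\rho}
\binom{n}{\bk}(-1)^{\sum_l\bk(P_l)}\prod_{i\le j}n_{ij}^{\bk(i,j)}.
\]
\end{corollary}

\begin{proof}
The constraint depends only on $\bk$, so we can sum \eqref{eq:main} over each
$\bh^{ij}$ by the multinomial theorem. \qed
\end{proof}

For trivial $\rho$ this is Theorem~3 of \cite{MS20}. Its cases $q=0$ and $q=1$
are Theorems~1 and~2 there. To pass to arbitrary sentences we recall Scott's
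reduction \cite{Sco62,KL18}.

\begin{corollary}\label{cor:ptime}
Fix an FO$^2$ sentence $\Gamma$ and a cardinality constraint $\rho$ that can
be tested in time polynomial in $n$. Then $\fomc(\Gamma\land\rho,n)$ can be
computed in time polynomial in $n$.
\end{corollary}

\begin{proof}
Write $\forall$ as $\neg\exists\neg$. Take an innermost quantified subformula,
say $\exists y.\psi(x,y)$; the case of $\exists x$ is symmetric. Replace it by
$Z(x)$, with $Z$ fresh, and set aside the axioms
\[
\forall x\forall y.(\psi(x,y)\rightarrow Z(x)),\qquad
\forall x\exists y.(Z(x)\rightarrow\psi(x,y)).
\]
Together they define $Z(x)$ as $\exists y.\psi(x,y)$. Repeat until a
quantifier-free formula $\theta$ remains. The axioms and
$\forall x\forall y.\theta$ form a sentence $\Theta$ as in \eqref{eq:snf}.
Every interpretation has exactly one expansion satisfying the axioms, and this
expansion satisfies $\Theta$ if and only if the interpretation satisfies
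$\Gamma$. So \eqref{eq:main} gives the required count for $n\ge2$, and $n=1$
is settled by inspection.

A profile has a fixed number of entries, each at most $n^2$. Hence
\eqref{eq:main} has polynomially many terms. Each is computed from a fixed
number of factorials with $O(n^2\log n)$ bits. \qed
\end{proof}

\section{FOMC for Counting Quantifiers}\label{sec:counting}

The logic C$^2$ extends FO$^2$ with the quantifiers $\exists^{\ge m}$,
$m\ge1$, from which $\exists^{\le m}$ and $\exists^{=m}$ are definable. It is
known to be domain-liftable \cite{Kuz21,MS22}, and the double count gives a
short proof of this as well. In Theorem~\ref{thm:main}, the two values of
$P_l(c)$ contribute $1^s-0^s$ when $c$ has $s$ witnesses. We need a similar
sum of exponentials for the other quantifiers.

\begin{lemma}\label{lem:exp}
Let $f:\mathbb N\to\mathbb Q$ be constant on $\{m,m+1,\dots\}$, where $m\ge1$.
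Let $\eps$ be an indeterminate, and put $b_t=t\eps$ for $0\le t<m$ and
$b_m=1$. There are $a_0,\dots,a_m\in\mathbb Q[\eps^{-1}]$ such that, for every
$s\ge0$, the sum $\sum_t a_tb_t^{\,s}$ is a polynomial in $\eps$ with constant
term $f(s)$.
\end{lemma}

\begin{proof}
Put $a_m=f(m)$ and solve the Vandermonde system
\[
\sum_{t<m}a_t\,t^s=\eps^{-s}\bigl(f(s)-f(m)\bigr),\qquad 0\le s<m.
\]
For $s<m$ the sum in the statement is then exactly $f(s)$. For $t<m$ the
solution $a_t$ has degree less than $m$ in $\eps^{-1}$, so
$a_tb_t^{\,s}\in\eps\,\mathbb Q[\eps]$ when $s\ge m$. \qed
\end{proof}

\begin{theorem}\label{thm:c2}
Corollary~\ref{cor:ptime} holds for every C$^2$ sentence $\Gamma$.
\end{theorem}

\begin{proof}
Let $n\ge2$. Name the quantified subformulas as in the proof of
Corollary~\ref{cor:ptime}. We must then count the models of
$(\forall x\forall y.\theta)\land\rho$ that satisfy definitions
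$Z_l(x)\leftrightarrow\exists^{\ge m_l}y.\psi_l(x,y)$, where $\theta$ and the
$\psi_l$ are quantifier-free. Apply Lemma~\ref{lem:exp}, with $m=\max_l m_l$,
to the indicators of $s\ge m_l$ and of $s<m_l$. Call the coefficients
$a^+_{lt}$ and $a^-_{lt}$ respectively.

Add unary predicates $P_{lt}$ for $0\le t\le m$. Let $\theta'$ state $\theta$
and that, for each $l$, exactly one $P_{lt}(x)$ holds. We sum
\[
G=\prod_{l,t}(a^+_{lt})^{|P_{lt}(x)\land Z_l(x)|}\,
(a^-_{lt})^{|P_{lt}(x)\land\neg Z_l(x)|}\,
b_t^{\,|P_{lt}(x)\land\psi_l(x,y)|}
\]
over the models of $(\forall x\forall y.\theta')\land\rho$. The first two
exponents count elements and the third counts pairs.

Fix all predicates but the $P_{lt}$, and let $s_l(c)$ be the number of $d$
with $\psi_l(c,d)$. The index $t$ is chosen freely for each $(l,c)$, so $G$
sums to $\prod_{l,c}\sum_t a^{\pm}_{lt}\,b_t^{\,s_l(c)}$, where the
superscript is $+$ exactly when $Z_l(c)$ holds. By Lemma~\ref{lem:exp} this is
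a polynomial in $\eps$, with constant term $1$ if all the definitions hold and
$0$ otherwise.

On the other hand, $G$ depends only on the profile. By
Lemma~\ref{lem:profile}, the number $\fomc(\Gamma\land\rho,n)$ is therefore
the constant term of
\[
\sum_{\bk,\bh\models\rho}N(\bk,\bh)\,G(\bk,\bh)
\prod_{i\le j}\prod_v n_{ijv}^{h^{ij}_v},
\]
with $\beta=\theta'$ in \eqref{eq:nijv}. There are polynomially many terms.
Each $G(\bk,\bh)$ is a product of $O(n^2)$ Laurent polynomials from a fixed
finite list, so it can be expanded in polynomial time. \qed
\end{proof}

\section{Weighted First Order Model Counting}\label{sec:weights}

We return to the setting of Theorem~\ref{thm:main} and write $F(\bk,\bh)$ for
the summand of \eqref{eq:main}. In \cite{MS20} the weighted count is defined
by multiplying each summand by a function $W(\bk,\bh)$. The bound in
Corollary~\ref{cor:ptime} applies to the resulting sum for every
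rational-valued $W$ computable in time polynomial in $n$. This sum is the
total weight of the models whenever $W$ ignores the auxiliary predicates.

\begin{theorem}\label{thm:weights}
Let $w$ be a real function on $\LL$-interpretations such that
$w(\omega)=W(\bk,\bh)$ whenever an expansion of $\omega$ to $\LL'$ has profile
$(\bk,\bh)$. For $n\ge2$,
\[
\wfomc(\Theta\land\rho,w,n)=\sum_{\bk,\bh\models\rho}W(\bk,\bh)\,F(\bk,\bh).
\]
\end{theorem}

\begin{proof}
In the proof of Theorem~\ref{thm:main}, multiply each term of $S$ by
$w(\omega)$. In both groupings this factor is constant on every group. \qed
\end{proof}

For $q=0$ every $W$ is allowed. For any $q$, Lemma~\ref{lem:profile} shows
that $w$ may be any function of the numbers $|\alpha|$ and $|\beta|$, for
quantifier-free formulas $\alpha,\beta$ of $\LL$. Fresh predicates do not
change these numbers, so such weights can also be carried through the proofs
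of Corollary~\ref{cor:ptime} and Theorem~\ref{thm:c2}. Both families discussed
in \cite{MS20} are of this kind.

\subsection{Symmetric Weights}

A symmetric weight function assigns a factor $w_R$ to each true ground atom of
a predicate $R$ and a factor $\bar w_R$ to each false one. Thus
\[
w(\omega)=\prod_R w_R^{|R|}\;\bar w_R^{\,n^{\mathrm{arity}(R)}-|R|},
\]
which depends only on cardinalities, and Theorem~\ref{thm:weights} applies.

\subsection{Count Distributions}

Consider a random model of an FO$^2$ sentence, and FO$^2$ formulas
$\gamma_1,\dots,\gamma_r$. The associated \emph{count distribution}
\cite{Kuz20} is the law $Q$ of the vector $\bm m(\omega)$ that lists their
numbers of true groundings. Define a fresh predicate by each of these
formulas, so that $\bm m(\omega)$ becomes a vector of cardinalities. Let
$M(\bm m)$ be the number of models with vector $\bm m$, and give a model
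$\omega$ the weight $Q(\bm m(\omega))/M(\bm m(\omega))$. The models with
vector $\bm m$ then have total weight $Q(\bm m)$. So every count distribution
is expressed by non-negative weights to which Theorem~\ref{thm:weights}
applies.

\section{Conclusion}

The two sides of the closed form of Malhotra and Serafini are two groupings of
one signed sum. Grouping by profile gives the multinomial coefficients, and
grouping by the original predicates leaves exactly the models. Cardinality
constraints and weights need no separate treatment, because they are constant
on the groups of both kinds. Replacing the sign by other coefficients extends
the argument to counting quantifiers.

\begin{thebibliography}{99}

\bibitem{GT07}
L.~Getoor and B.~Taskar, editors.
\emph{Introduction to Statistical Relational Learning}. MIT Press, 2007.

\bibitem{MS20}
S.~Malhotra and L.~Serafini.
Weighted model counting in FO$^2$ with cardinality constraints: A closed form
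formula. arXiv:2009.12237, 2020.

\bibitem{VdB11}
G.~Van den Broeck.
On the completeness of first-order knowledge compilation for lifted
probabilistic inference. In \emph{NIPS}, 2011.

\bibitem{VMD14}
G.~Van den Broeck, W.~Meert, and A.~Darwiche.
Skolemization for weighted first-order model counting.
In \emph{KR}, 2014. arXiv:1312.5378.

\bibitem{BVGS15}
P.~Beame, G.~Van den Broeck, E.~Gribkoff, and D.~Suciu.
Symmetric weighted first-order model counting.
In \emph{PODS}, 2015. arXiv:1412.1505.

\bibitem{KL18}
A.~Kuusisto and C.~Lutz.
Weighted model counting beyond two-variable logic.
In \emph{LICS}, 2018. arXiv:1804.10185.

\bibitem{Kuz21}
O.~Ku\v{z}elka.
Weighted first-order model counting in the two-variable fragment with counting
quantifiers. \emph{J. Artif. Intell. Res.}, 70:1281--1307, 2021.

\bibitem{MS22}
S.~Malhotra and L.~Serafini.
Weighted model counting in FO$^2$ with cardinality constraints and counting
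quantifiers: A closed form formula.
In \emph{AAAI}, 2022. doi:10.1609/aaai.v36i5.20525.

\bibitem{MS23}
S.~Malhotra and L.~Serafini.
Weighted first order model counting with directed acyclic graph axioms.
arXiv:2302.09830, 2023.

\bibitem{WPZ26}
Y.~Wang, J.~Pu, Y.~Zhou, Y.~Wang, and O.~Ku\v{z}elka.
Solving combinatorial counting problems with weighted first-order model
counting. arXiv:2605.24845, 2026.

\bibitem{TKZ26}
J.~T\'oth, Q.~Kuang, K.~Zou, V.~K\r{u}la, Y.~Wang, Y.~Wang, and
O.~Ku\v{z}elka.
Weighted first-order model counting over ordered domains.
arXiv:2608.10877, 2026.

\bibitem{SKK26}
S.~Sun, A.~Klipfel, O.~Ku\v{z}elka, Y.~Wang, and Y.~Chang.
A fast model counting algorithm for two-variable logic with counting and
modulo counting quantifiers. arXiv:2605.03391, 2026.

\bibitem{MS22b}
S.~Malhotra and L.~Serafini.
On projectivity in Markov logic networks. In \emph{ECML PKDD}, 2022.

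\bibitem{Bin80}
D.~Bini.
Relations between exact and approximate bilinear algorithms. Applications.
\emph{Calcolo}, 17:87--97, 1980.

\bibitem{Sco62}
D.~Scott.
A decision method for validity of sentences in two variables.
\emph{J. Symbolic Logic}, 27:477, 1962.

\bibitem{Kuz20}
O.~Ku\v{z}elka.
Complex Markov logic networks: Expressivity and liftability.
In \emph{UAI}, 2020.

\end{thebibliography}

\end{document}
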